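# The Round Complexity of Compressed Nonconvex Federated Optimization with Losses Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of rounds in compressed nonconvex federated optimization depends on the gap $\Delta_f^*$ between the optimal global loss and the average of the optimal local losses. In the unified analysis of Li and Richtárik, this gap governs direct compression (DC) and plays no role when differences of exact gradients are compressed. Consider $m$ workers with independent $\omega$-compression operators. For nonnegative $L$-smooth losses, we show that the optimal number of rounds is $\Theta(T+\frac{\omega}{m}T\sqrt{\min\{T,m\}})$, where $T=Lf(x^0)/\epsilon^2$. Under the PL condition with condition number $\kappa$ and $\Delta_f^*=0$, it is $\Theta((\kappa+\frac{\omega}{m}\kappa\sqrt{\min\{\kappa,m\}})\log\frac1\epsilon)$. These rates improve on the better of DC and MARINA/DASHA by factors of up to $\sqrt T$ and $\sqrt\kappa$. Both follow from one formula that covers every $\Delta_f^*$ and every ratio $\nu\ge1$ of negative to positive curvature bounds. The formula is tight up to constants when there are many workers, and up to logarithms in general. Our lower bounds hold for all randomized methods, with any finite number of local oracle calls. They also show that, with many workers, the DC rates are optimal under the one-sided smoothness that their proof uses.

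## 1 Introduction

We study the federated problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1m\sum_{i=1}^m f_i(x)\Big\},\tag{1.1}$$

where worker $i$ holds a possibly nonconvex loss $f_i$ and sends compressed vectors to a server. We measure heterogeneity by

$$\Delta_f^*:=f^*-\frac1m\sum_{i=1}^m f_i^*,\qquad f^*:=\inf f,\quad f_i^*:=\inf f_i .\tag{1.2}$$

For nonnegative losses, $\Delta_f^*\le f(x^0)$ however the data are distributed. If one model minimizes every local loss (interpolation), then $\Delta_f^*=0$.

### 1.1 Two frameworks with different hypotheses

Li and Richtárik [1] analyze two frameworks for (1.1). Under direct compression (DC), workers compress their gradients. The resulting rate, obtained earlier without the PL condition in [2], is of order $\epsilon^{-4}$. Its proof needs each $f_i$ to be bounded below, but it needs only an *upper* bound on curvature.

Under DIANA [3, 4], workers compress gradient differences. With exact local gradients the rate is of order $\epsilon^{-2}$ and does not involve $\Delta_f^*$, but the proof needs curvature bounds on *both* sides. The same holds for the faster methods MARINA [5] and DASHA [6].

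Each framework therefore leaves unused a hypothesis on which the other relies. *What is the best possible rate when both hypotheses are used, and can DC be improved under its own hypotheses?*

### 1.2 Our contributions

We answer both questions. Table 1 shows the regime in which $\Delta_f^*$ matters.

**A faster rate:** If $f(x^0)-f^*\le\Delta_0$ and $\Delta_f^*\le\Delta_*$, then the problem has effectively at most $H=L(\Delta_0+\Delta_*)/\epsilon^2$ distinct workers. For $m\ge H$, the cost of compression in Algorithm 1 decreases like $1/m$, compared with $1/\sqrt m$ for MARINA and DASHA.

**Matching lower bounds:** We construct hard instances that satisfy the PL condition and have individually smooth, nonnegative losses with a common zero. This is the main technical step.

**Optimality of DC:** If negative curvature is unrestricted and $m\ge H$, no method improves on the DC-GD bounds of [1]. In particular, the term $\kappa^2$ in their PL bound is then necessary.

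**Table 1.** Rounds, up to constants, for $m\ge H$ (nonconvex column) and $m\ge\kappa$ (PL column). Here $T=L\Delta_0/\epsilon^2$. The PL column omits the factor $\log(\Delta_0/\epsilon)$.

| Method | Curvature bounds | Nonconvex | PL, $\Delta_f^*=0$ | Source |
|---|---|---|---|---|
| DC-GD | upper | $T+\frac\omega m TH$ | $\kappa+\frac\omega m\kappa^2$ | [1, 2] |
| Lower bound | upper | $T+\frac\omega m TH$ | $\kappa+\frac\omega m\kappa^2$ | **New** |
| MARINA, DASHA† | both | $T+\frac{\omega}{\sqrt m}T$ | $\omega+\kappa+\frac\omega{\sqrt m}\kappa$ | [5, 6] |
| Algorithm 1 | both | $T+\frac\omega m(H+T\sqrt H)$ | $\kappa+\frac\omega m\kappa^{3/2}$ | **New** |
| Lower bound | both | $T+\frac\omega m(H+T\sqrt H)$ | $\kappa+\frac\omega m\kappa^{3/2}$ | **New** |

† After one uncompressed round.

The closest upper bounds are the $\epsilon^{-3}$ rates for recursive estimators [7, 8, 9], their restarted PL versions [10] and their federated versions [11, 12]. These assume uniformly bounded variance or gradient dissimilarity, which (1.2) does not provide. Fazla et al. [13] let the variance grow with the distance from $x^0$, and the optimal rate then degrades to $\epsilon^{-4}$. He et al. [14] use (1.2) to obtain $\widetilde O((1+\omega)T)$ rounds, with no gain from $m$.

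The closest lower bounds are those of Peng, Tang and Jia [15]. For $m$ individually smooth components, they prove that $\Omega(m+\sqrt m\,T)$ oracle calls are needed, and $\Omega(m+\kappa\sqrt m\log\frac1\epsilon)$ under the PL condition with large $\kappa$. Earlier PL lower bounds appear in [16, 17]. None of these bounds involves $\Delta_f^*$, and Corollary 4 below shows that the bounds of [15] can be beaten when $\Delta_f^*$ is small. Unequal curvature bounds are studied, also without $\Delta_f^*$, in [18, 19, 20].

## 2 Notation and Assumptions

### 2.1 Notation

Norms are Euclidean, and $u_+$ is the coordinatewise positive part of $u$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. In lower bounds we take $x^0=0$.

### 2.2 Assumptions

**Assumption 1 (Curvature).** For some $L>0$ and $\nu\in[1,\infty]$, every $f_i$ is differentiable and satisfies, for all $x,y$,

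$$-\frac{\nu L}{2}\|y-x\|^2\le f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle\le\frac L2\|y-x\|^2 .$$

The case $\nu=1$ is $L$-smoothness, and $\nu=\infty$ removes the left inequality. Large $\nu$ arises when $f_i$ is a soft minimum of $L$-smooth losses, as in mixture models.

**Assumption 2 (Gaps).** $f(x^0)-f^*\le\Delta_0$ and $\Delta_f^*\le\Delta_*<\infty$.

**Assumption 3 (PL condition).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$. We write $\kappa:=L/\mu$.

**Definition 1 (Compression operator).** An $\omega$-compression operator is a random map $\mathcal C$ with $\mathbb E\,\mathcal C(v)=v$ and $\mathbb E\|\mathcal C(v)-v\|^2\le\omega\|v\|^2$ for all $v$. Different applications use independent randomness.

**Definition 2 ($K$-round method).** Each round has three steps.

1. The server sends arbitrary messages to the workers.
2. Worker $i$ evaluates $(f_i,\nabla f_i)$ at up to $Q$ adaptively chosen points.
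3. Worker $i$ chooses any $v_i\in\mathbb R^d$, and both it and the server observe $\mathcal C(v_i)$.

After $K$ rounds the server outputs $\widehat x$. All parties share a random seed. The method may choose any finite $Q$ that does not depend on $d$.

## 3 Main Theorems and Simple Special Cases

### 3.1 Main theorems

Our bounds are expressed through

$$\Phi(T,H):=T+\frac\omega m\Big(M+T\min\{M,\sqrt{\nu M}\}\Big),\qquad M:=\min\{H,m\}.\tag{3.1}$$

Let $m\ge2$. We write $K^*$ for the least $K$ such that some $K$-round method reaches the stated accuracy in every dimension, for every admissible problem and every $\omega$-compression operator.

**Theorem 1 (Main theorem).** *Suppose Assumptions 1 and 2 hold, and the goal is $\mathbb E\|\nabla f(\widehat x)\|\le\epsilon$. Put $T:=L\Delta_0/\epsilon^2$ and $H:=L(\Delta_0+\Delta_*)/\epsilon^2$. If $T\ge C$, then*

$$c\,\Phi(T,H)\le K^*\le C\,\Phi(T,H)\ln(2+H/m).$$

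*The logarithm can be dropped if $\nu\le m$ and $\Delta_*\le\Delta_0$.*

**Theorem 2 (Main theorem under PL condition).** *Suppose Assumptions 1–3 hold, and the goal is $\mathbb E[f(\widehat x)-f^*]\le\epsilon$. Put $H:=\kappa(1+\Delta_*/\epsilon)$ and*

$$\Psi:=\Phi(\kappa,\kappa)\ln\frac{\Delta_0}{\epsilon}+\Phi(\kappa,H).$$

*If $\kappa\ge C$ and $\epsilon\le c\Delta_0$, then $c\,\Psi\le K^*\le C\,\Psi\ln^2(2+H/m)$. The last factor can be dropped if $\nu\le m$ and $\Delta_*=0$.*

Both theorems are tight up to constants whenever $H\le m$.

### 3.2 Simple special cases

The first three corollaries follow by substitution.

**Corollary 1 (Nonnegative smooth losses).** *For nonnegative $L$-smooth losses with $f(x^0)\le\Delta$ and $T=L\Delta/\epsilon^2\ge C$,*

$$K^*\asymp T+\frac\omega mT\sqrt{\min\{T,m\}}.$$

For the upper bound, take $\Delta_0=\Delta_*=\Delta$. For the lower bound, take $\Delta_*=0$, in which case our hard instances satisfy $f_i\ge0=f^*$.

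**Corollary 2 (Interpolation).** *In Theorem 2 with $\nu=1$ and $\Delta_*=0$,*

$$K^*\asymp\Big(\kappa+\frac\omega m\kappa\sqrt{\min\{\kappa,m\}}\Big)\ln\frac{\Delta_0}\epsilon .$$

Hence the rate of uncompressed gradient descent is attainable if and only if $m=\Omega(\omega\min\{\omega,\sqrt\kappa\})$.

**Corollary 3 (Optimality of DC).** *If $H\le\min\{m,\nu\}$, then Theorems 1 and 2 give, respectively,*

$$K^*\asymp T+\frac\omega mTH,\qquad K^*\asymp\Big(\kappa+\frac\omega m\kappa^2\Big)\ln\frac{\Delta_0}{\epsilon}+\frac{\omega\kappa^2\Delta_*}{m\epsilon}.$$

These are the DC-GD bounds of [1, Corollaries 5 and 17] with $L_i=L$.

**Corollary 4 (Single machine).** *Suppose one machine may evaluate any $(f_i,\nabla f_i)$ at any point. In the setting of Theorem 1, the optimal expected number of evaluations is $\Theta(M+T\min\{M,\sqrt{\nu M}\})$. In the setting of Corollary 2, it is $\Theta(\kappa\sqrt{\min\{\kappa,m\}}\ln(\Delta_0/\epsilon))$.*

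For large interpolating PL sums, the optimal factor is therefore $\kappa^{3/2}$. The known factors are $\kappa^2$ for SGD [2, 21] and $m+\kappa\sqrt m$ for PAGE [9].

**Remark:** Our lower bounds use high dimension and a worst-case compression operator. Unlike [1], we give all workers the same $L$. A logarithmic gap remains in general when $H\gg m$. We do not claim that the analysis of DC-GD itself is tight for $\nu=1$.

## 4 An Optimal Framework and Its Hard Instances

### 4.1 Repeated compression

We use multi-step compression, as in [14, 22], to reduce variance at the cost of extra rounds. Given $b>0$, let

$$r(b):=\lceil(1+\omega)\ln(1+b/m)\rceil,\qquad q:=\Big(\frac{\omega}{1+\omega}\Big)^{r(b)}.$$

Starting from $w^0=0$, perform $r(b)$ rounds of $w^{t+1}=w^t+\mathcal C(v-w^t)/(1+\omega)$. Set $\mathcal Q_b(v):=w^{r(b)}/(1-q)$.

**Lemma 1.** *$\mathbb E\,\mathcal Q_b(v)=v$ and $\mathbb E\|\mathcal Q_b(v)-v\|^2\le\frac mb\|v\|^2$.*

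### 4.2 Compression of damped differences

**Algorithm 1.** *Input:* $x^0$, $a\in(0,1]$, $\theta\in\{0,1\}$, precisions $b_0$ and $b$, iteration count $I$.

1. Each worker transmits $g_i^0=\mathcal Q_{b_0}(\nabla f_i(x^0))$.
2. For $k=0,\dots,I-1$:
   - The server forms $g^k=\frac1m\sum_i g_i^k$ and broadcasts $x^{k+1}=x^k-g^k/(2L)$.
   - Each worker computes $v_i^k=\nabla f_i(x^{k+1})-(1-a)\nabla f_i(x^k)-\theta a g_i^k$.
   - It transmits $\mathcal Q_b(v_i^k)$, which defines $g_i^{k+1}=(1-a+\theta a)g_i^k+\mathcal Q_b(v_i^k)$.
3. Output $\widehat x$ chosen uniformly from $x^0,\dots,x^{I-1}$.

The estimators themselves are known. The choice $(a,\theta)=(1,0)$ is DC, $\theta=1$ is DASHA [6], and $\theta=0$ with $a<1$ is a compressed form of STORM [8]. Our contribution here is their tuning and analysis under Assumptions 1 and 2.

**Theorem 3 (Algorithm 1).** *Take $T\ge1$ and $H$ as in Theorem 1, and $M$ as in (3.1). Set $I=\lceil8T\rceil$, $b_0=9H$ and*

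$$(a,\theta,b)=\begin{cases}(1,\ 0,\ 16H),&\nu>M,\\[2pt] \big(\tfrac12\sqrt{\nu/M},\ \mathbf 1[H>m],\ 16\sqrt{\nu M}\big),&\nu\le M.\end{cases}$$

*Under Assumptions 1 and 2, $\mathbb E\|\nabla f(\widehat x)\|^2\le\epsilon^2$. The same holds for a random $x^0$ with $\mathbb E[f(x^0)-f^*]\le\Delta_0$.*

### 4.3 Hard instances

The lower bounds use the operator that *delivers* $(1+\omega)v$ with probability $1/(1+\omega)$ and returns $0$ otherwise. The workers are divided into $n$ types. We call a problem a *$(\kappa,\Delta)$-instance* if it satisfies Assumption 1, Assumption 3 with $\mu=L/\kappa$, and $f(0)-f^*\le\Delta$.

**Proposition 1 (Chain instance).** *There is an absolute constant $C_0\ge4$ with the following property. Let $2\le n\le m$ and $S\ge2$ be integers, and let $\Delta>0$. Put $\lambda:=100\max\{1,\sqrt{n/\nu}\}$, and suppose*

$$\kappa\ge C_0\lambda,\qquad K\le\frac{\kappa S}{C_0\lambda}\Big(1+\frac{\omega n}m\Big).$$

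*For every $K$-round method there is a $(\kappa,\Delta)$-instance with $\Delta_f^*\le C_0n\Delta/\kappa$ on which $f(\widehat x)-f^*\ge4^{-S}\Delta/C_0$ with probability at least $1/2$. If $n\le\kappa/C_0$, the instance satisfies $f_i\ge0=f^*$ for all $i$, so $\Delta_f^*=0$.*

**Proposition 2 (Quadratic instance).** *Let $2\le\kappa\le n\le m$ and $K\le(1+\omega)n/(8m)$. For every $K$-round method there is a $(\kappa,\Delta)$-instance with $\Delta_f^*\le4n\Delta/\kappa$ on which $f(\widehat x)-f^*\ge\Delta/32$ with probability at least $1/2$.*

The chain consists of blocks of $n$ coordinates. A worker can discover only its own coordinate of the current block, and the next block stays hidden until about half of these coordinates have been pooled.

Several ideas come from earlier work. Spreading a hidden direction over all components is the principle of dense weak hiding [15]. Geometrically shrinking scales appear in [15, 16, 17], a gate that selects one link of a chain appears in [23], and random rotations appear in [24, 25].

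The new difficulty is that a local loss must have a steep private slope at every block and still be nonnegative everywhere. We resolve it by passing all private slopes of one scale through a single bounded function. Near the minimizer, we replace the private terms by their average.

## A Missing Proofs for the Upper Bounds

### A.1 Proof of Lemma 1

Let $\alpha=1/(1+\omega)$. For any $e$, the vector $e-\alpha\mathcal C(e)$ has mean $(1-\alpha)e$. Its second moment is at most $(1-2\alpha+\alpha^2(1+\omega))\|e\|^2=(1-\alpha)\|e\|^2$.

Thus $v-w^{r(b)}$ has mean $qv$ and second moment at most $q\|v\|^2$. So $\mathcal Q_b(v)$ is unbiased, with variance at most $\frac q{1-q}\|v\|^2$. Finally, $q\le e^{-\alpha r(b)}\le(1+b/m)^{-1}$. ∎

### A.2 Proof of Theorem 3

We first record three deterministic facts. Taking $y=x-\nabla f_i(x)/L$ in Assumption 1 and averaging gives

$$\frac1m\sum_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^*+\Delta_*).\tag{A.1}$$

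Write $s=x^{k+1}-x^k$ and define

$$D_k:=f(x^k)+\langle\nabla f(x^k),s\rangle+L\|s\|^2-f(x^{k+1})\ \ge\ \tfrac L2\|s\|^2.$$

Substituting $s=-g^k/(2L)$ gives the identity

$$f(x^{k+1})=f(x^k)-\frac{\|\nabla f(x^k)\|^2}{4L}+\frac{\|g^k-\nabla f(x^k)\|^2}{4L}-D_k.\tag{A.2}$$

If $\nu<\infty$, then $h_i:=\frac L2\|\cdot\|^2-f_i$ is convex and $(1+\nu)L$-smooth. By [26, Theorem 2.1.5],

$$\|\nabla h_i(y)-\nabla h_i(x)\|^2\le2(1+\nu)L\big(h_i(y)-h_i(x)-\langle\nabla h_i(x),y-x\rangle\big).$$

At $(x,y)=(x^k,x^{k+1})$, the last bracket averages over $i$ to $D_k-\frac L2\|s\|^2$. Hence

$$\frac1m\sum_i\|\nabla f_i(x^{k+1})-\nabla f_i(x^k)\|^2\le2L^2\|s\|^2+8\nu L\big(D_k-\tfrac L2\|s\|^2\big)\le8\nu LD_k.\tag{A.3}$$

Now let $e_i^k:=g_i^k-\nabla f_i(x^k)$. Then $e_i^{k+1}=(1-a)e_i^k+\mathcal Q_b(v_i^k)-v_i^k$. The compression errors are conditionally independent and centered, so $\mathbb E\langle e_i^k,e_j^k\rangle=0$ for $i\ne j$ by induction. Put

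$$\mathcal E_k:=\mathbb E\|g^k-\nabla f(x^k)\|^2=\frac1{m^2}\sum_i\mathbb E\|e_i^k\|^2,\qquad W_k:=\mathbb E[f(x^k)-f^*].$$

Lemma 1 and (A.1) give $\mathcal E_0\le2\epsilon^2/9$ and $\mathcal E_{k+1}\le(1-a)^2\mathcal E_k+Y_k$, where $Y_k:=\frac1{bm}\sum_i\mathbb E\|v_i^k\|^2$. We claim that

$$\mathcal E_{k+1}\le(1-a)\mathcal E_k+a\Big(4L\,\mathbb ED_k+\frac{L(W_{k+1}+\Delta_*)}{8H}\Big).\tag{A.4}$$

- If $\nu>M$, then $v_i^k=\nabla f_i(x^{k+1})$, and (A.1) gives (A.4).
- If $\nu\le M$ and $H\le m$, then $v_i^k=(1-a)(\nabla f_i(x^{k+1})-\nabla f_i(x^k))+a\nabla f_i(x^{k+1})$. Hence $bY_k\le16\nu L\,\mathbb ED_k+4a^2L(W_{k+1}+\Delta_*)$. Now use $16\nu/b=2a$ and $4a/b=1/(8H)$.
- If $\nu\le M$ and $H>m$, then $v_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k)-ae_i^k$. Hence $Y_k\le2aL\,\mathbb ED_k+\frac a{16}\mathcal E_k$. Since $a\le\frac12$, we have $(1-a)^2+\frac a{16}\le1-a$.

Fix $1\le t\le I$, and assume inductively that $W_k\le2\Delta_0$ for $k<t$. The fraction in (A.4) is then at most $\epsilon^2/4$ for $k\le t-2$. Unrolling (A.4), and using $t\le9T$ and $t-1\le8T$, gives

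$$\sum_{k<t}\mathcal E_k\le t\mathcal E_0+4L\sum_{k<t}\mathbb ED_k+\frac{(t-1)\epsilon^2}{4}\le4L\Delta_0+4L\sum_{k<t}\mathbb ED_k.$$

Summing (A.2) now yields

$$W_t+\frac1{4L}\sum_{k<t}\mathbb E\|\nabla f(x^k)\|^2\le2\Delta_0.$$

This closes the induction, and the case $t=I$ proves the theorem. ∎

### A.3 Upper bounds in Theorems 1 and 2

Algorithm 1 uses $r(9H)+I\,r(b)$ rounds. We have $r(16H)\le C(1+\omega M/m)\ln(2+H/m)$. If $\nu\le M$, we also have $r(b)\le C(1+\omega\sqrt{\nu M}/m)$. These estimates give the bound in Theorem 1.

Suppose $\nu\le m$ and $\Delta_*\le\Delta_0$. The logarithm matters only if $H>m$. In that case $\nu\le M$, so it arises only from the initialization, and $r(9H)\le1+18(1+\omega)T/m\le C\Phi(T,H)$.

Under the PL condition, run phases $s=0,\dots,\lceil\log_2(\Delta_0/\epsilon)\rceil-1$. Phase $s$ applies Theorem 3 from the previous output, with gap bound $2^{-s}\Delta_0$ and squared accuracy $\mu2^{-s}\Delta_0$. By Assumption 3, it halves the bound on the expected gap. Its parameters are $T=\kappa$ and $H_s=\kappa(1+2^s\Delta_*/\Delta_0)\le H$.

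If $H_s\le2\kappa$, then $\Phi(\kappa,H_s)\le2\Phi(\kappa,\kappa)$. Otherwise $H_{s+1}\ge\frac32H_s$. The quantities $\Phi(\kappa,H_s)-\kappa$ therefore grow geometrically over the phases with $2\kappa<H_s\le m$, and they sum to at most $C\Phi(\kappa,H)$. At most $C\ln(2+H/m)$ phases remain, each with $\Phi(\kappa,H_s)\le\Phi(\kappa,H)$.

Summing the round counts of the phases proves the upper bound in Theorem 2. If $\Delta_*=0$ and $\nu\le m$, every phase costs at most $C\Phi(\kappa,\kappa)$. ∎

## B Construction and Proofs for the Hard Instances

Fix $n,S,\lambda$ as in Proposition 1 and an integer $N\ge1$. Note that $100\le\lambda\le100\sqrt n$.

Assign each worker $i$ a type $t(i)\in\{1,\dots,n\}$, as evenly as possible. If type $t$ has $m_t$ workers, put $\pi_i:=m/(n\,m_{t(i)})\le2$. The $\pi$-weighted average over workers then equals the plain average over types.

For functions of several variables, primes denote derivatives along a line. All gradients below are locally Lipschitz. Second derivatives therefore exist almost everywhere on each line, and bounds on them integrate to Assumption 1.

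### B.1 Three building blocks

**A gate.** Fix a smooth $\phi:[0,\infty)\to[0,\pi/2]$ that equals $\pi/2$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Put $c_0:=\sup|\phi'|\ge2\pi$, $c_1:=1+5c_0$ and $\beta_0:=400c_1$.

We combine gates through spherical coordinates:

$$\Sigma(\phi_1,\dots,\phi_p):=\big(\cos\phi_1,\ \sin\phi_1\,\Sigma(\phi_2,\dots,\phi_p)\big),\qquad\Sigma():=1.$$

This is a unit vector. Along any direction $w$, and for every $p$,

$$\|\Sigma'\|\le\|w\|,\qquad\|\Sigma''\|\le3\|w\|^2.\tag{B.1}$$

To see this, write $\widetilde\Sigma$ for the inner vector. Since $\widetilde\Sigma\perp\widetilde\Sigma'$, we have $\|\Sigma'\|^2\le w_1^2+\|\widetilde\Sigma'\|^2$. Also,

$$\Sigma''=-w_1^2\Sigma+\big(0,\ 2w_1\cos\phi_1\,\widetilde\Sigma'+\sin\phi_1\,\widetilde\Sigma''\big).$$

Unrolling gives $\|\Sigma''\|\le\|w\|^2+2\|w\|\sum_j|w_j\Sigma_j|\le3\|w\|^2$.

**A well.** Let $v:=\mathbf 1/\sqrt n\in\mathbb R^n$. For $y\in\mathbb R^n$, let $\rho(y):=\|y-v\|$, and let $\delta(y)$ be the distance from $y$ to the segment $[0,v]$. Fix a smooth $\beta:[0,\infty)\to[0,\beta_0]$ that equals $\beta_0$ on $[0,\frac12]$ and $0$ on $[\frac35,\infty)$. Define

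$$V(y):=\frac12\|y\|^2+\int_0^{\rho(y)}\beta(r)\,r\,dr-\frac{\beta_0}{2(1+\beta_0)}.$$

Its Hessian is bounded by an absolute constant. Its gradient is $y+\beta(\rho)(y-v)=(1+\beta)(y-\frac{\beta}{1+\beta}v)$. For $\rho\le\frac12$ we have $V(y)=\frac{1+\beta_0}2\|y-\frac{\beta_0}{1+\beta_0}v\|^2$. Consequently,

$$\begin{aligned}
&\|\nabla V\|\ge\delta&&\text{everywhere},\\
&\|\nabla V\|\ge\beta_0/4-1&&\text{if }\tfrac14<\rho<\tfrac12,\\
&\tfrac12\delta^2\le V\le\|\nabla V\|^2&&\text{if }\rho\le\tfrac14,\\
&\tfrac12\delta^2+32\le V\le\delta^2+1+\beta_0&&\text{if }\rho>\tfrac14.
\end{aligned}\tag{B.2}$$

**A bounded slope.** Let $\tau:=\lambda^2/(10^4n)\le1$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(r)=\min\{r,1,(1+2\tau-\tau r)_+\}$. For $u\in\mathbb R^N$, put $R(u):=h(\|u_+\|)$. Then $0\le R\le2/\tau$, $\|\nabla R\|\le1$, and

$$\max\{|R(u)-R(\tilde u)|,\ \|\nabla R(u)-\nabla R(\tilde u)\|\}\le\|u_+-\tilde u_+\|.\tag{B.3}$$

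For the gradient bound, note that $\nabla R(u)$ is the image of $u_+$ under $w\mapsto h'(\|w\|)w/\|w\|$. The Jacobian of this map has eigenvalues $h''(r)$ and $h'(r)/r$, both in $[-1,1]$.

Moreover, $R+\frac\tau2\|\cdot\|^2$ is convex, because $h(r)+\frac\tau2r^2$ is convex and nondecreasing. Along any smooth curve $u$, we therefore have almost everywhere

$$-\tau\|u'\|^2-\|u''\|\le(R\circ u)''\le\|u'\|^2+\|u''\|.\tag{B.4}$$

### B.2 The global function

Write $x=(x_\circ,x_1,\dots,x_{NS})$, with blocks $x_j\in\mathbb R^n$ and a padding block $x_\circ$ of any dimension. Stage $s\in\{1,\dots,S\}$ consists of the blocks $B_s:=\{(s-1)N+1,\dots,sN\}$. For $j\in B_s$, put

$$\sigma_j:=2^{-s},\quad y_j:=x_j/\sigma_j,\quad\rho_j:=\rho(y_j),\quad\phi_j:=\phi(\rho_j),\quad\Theta_j:=\cos\phi_j\prod_{l=(s-1)N}^{j-1}\sin\phi_l,$$

where $\phi_0:=\pi/2$. The vector $\Theta^s:=(\Theta_j)_{j\in B_s}$ is part of $\Sigma(\phi_{(s-1)N},\dots,\phi_{sN})$. So $\|\Theta^s\|\le1$, and its Jacobian in $x$ has norm at most $c_02^s$. Each block influences at most two of the vectors $\Theta^s$.

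For each type $t$, define

$$u^{s,0}:=3\Theta^s-\mathbf 1,\qquad u^{s,t}:=u^{s,0}+\frac{\sqrt n}\lambda(y_{j,t})_{j\in B_s},\qquad P_{s,t}:=4^{-s}\lambda\big(R(u^{s,0})-R(u^{s,t})\big).$$

Finally, set

$$P_s:=\frac1n\sum_{t=1}^nP_{s,t},\qquad G:=\frac12\|x_\circ\|^2+\sum_j\sigma_j^2V(y_j),\qquad F:=G+\sum_sP_s.$$

**Lemma 2.** *We have $\frac34G\le F\le\frac54G$. In particular, $\min F=0$ and $F(0)\le CN$.*

*Proof.* Put

$$E_s^2:=\sum_{j\in B_s}\delta(y_j)^2,\qquad\Xi_s^2:=\frac{\lambda^2}n\sum_{t=1}^n\|u^{s,t}_+-u^{s,0}_+\|^2.$$

Projecting $y_j$ onto $[0,v]$ gives $\sqrt n\,y_{j,t}=z_j+\zeta_{j,t}$, with $z_j\in[0,1]$ and $\frac1n\sum_t\zeta_{j,t}^2=\delta(y_j)^2$. Adding $z_j/\lambda$ to $u_j^{s,0}$ changes its positive part only if $\Theta_j>\frac16$. This happens for fewer than $36$ indices $j\in B_s$. By Minkowski's inequality,

$$\Xi_s\le E_s+6\cdot\mathbf 1[\Theta^s\ne0].\tag{B.5}$$

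If $\Theta^s\ne0$, then (B.3) gives $4^s|P_s|\le\Xi_s\le E_s^2/8+8$. In this case some $j\in B_s$ has $\rho_j>\frac14$.

If $\Theta^s=0$, then $u_+^{s,0}=0$, and $h(r)\le r^2/2$ gives $4^s|P_s|\le\Xi_s^2/(2\lambda)\le E_s^2/8$.

In both cases, (B.2) yields $4^s|P_s|\le\frac14\sum_{j\in B_s}V(y_j)$. Summing over $s$ proves the first claim. The others follow from $\min G=0$ and $G(0)\le CN$. ∎

**Lemma 3 (PL condition).** *$F\le CN\|\nabla F\|^2$ everywhere.*

*Proof.* Fix $x$, and put $\gamma:=\|\nabla F(x)\|$. Let $j^*$ be the first block with $\rho_j>\frac14$, let $s^*$ be its stage, and put $\sigma:=2^{-s^*}$. If there is no such block, put $j^*=s^*=\infty$ and $\sigma=0$. Define

$$\mathcal A:=\{j:\tfrac14<\rho_j<\tfrac12\},\quad\alpha^2:=\sum_{j\in\mathcal A}\sigma_j^2,\quad E^2:=\sum_s4^{-s}E_s^2,\quad\Xi^2:=\sum_s4^{-s}\Xi_s^2.$$

Since $\Theta^s=0$ for $s<s^*$, (B.5) gives $\Xi\le E+7\sigma$.

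For $j\in B_s$, the chain rule gives

$$\nabla_{x_j}F=\sigma_j(\nabla V(y_j)-p_j)+\Gamma_j,\qquad p_{j,t}:=\partial_jR(u^{s,t})/\sqrt n,$$

where $\Gamma$ collects the derivatives taken through the vectors $\Theta^s$. We have $\Gamma_j=0$ for $j\notin\mathcal A$. By (B.3), stage $s$ contributes to $\Gamma$ a vector of norm at most $3c_02^{-s}\Xi_s$. At most two stages contribute to any block, so $\|\Gamma\|\le5c_0\Xi$.

Also by (B.3), $(\sum_{j\in B_s}\|p_j\|^2)^{1/2}\le\mathbf 1[s\ge s^*]+\Xi_s/\lambda$. Hence $(\sum_j\sigma_j^2\|p_j\|^2)^{1/2}\le2\sigma+\Xi/2$. Restricting the gradient to the blocks outside and inside $\mathcal A$, we obtain

$$\Big(\sum_{j\notin\mathcal A}\sigma_j^2\|\nabla V(y_j)\|^2\Big)^{1/2}\le\gamma+2\sigma+\frac\Xi2,\qquad\Big(\frac{\beta_0}4-1\Big)\alpha\le\gamma+2\sigma+c_1\Xi.\tag{B.6}$$

We have $\delta\le\|\nabla V\|$ everywhere and $\delta(y_j)\le\frac12$ on $\mathcal A$. The first inequality in (B.6) therefore gives $E\le\gamma+2\sigma+\Xi/2+\alpha/2$, and so $\Xi\le2\gamma+18\sigma+\alpha$. Inserting this into the second inequality, with $\beta_0=400c_1$, gives

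$$\alpha\le\tfrac14(\gamma+\sigma),\qquad\Xi\le19(\gamma+\sigma),\qquad E\le C(\gamma+\sigma).\tag{B.7}$$

We next show that $\sigma\le8\gamma$. Suppose instead that $\gamma<\sigma/8$. Then $\alpha<\sigma$, so $j^*\notin\mathcal A$ and $\rho_{j^*}\ge\frac12$. It follows that $\Theta^{s^*}$ is the basis vector $e_{j^*}$, and so $\nabla R(u^{s^*,0})=e_{j^*}$. By (B.3) and (B.7),

$$\|p_{j^*}-v\|\le\frac{\Xi_{s^*}}\lambda\le\frac{\Xi}{\sigma\lambda}\le\frac{22}{100}.$$

Since $\Gamma_{j^*}=0$, we get

$$\gamma\ge\sigma\big\|(1+\beta(\rho_{j^*}))(y_{j^*}-v)+v-p_{j^*}\big\|\ge\sigma/4,$$

which is a contradiction.

Thus $\sigma$, $\Xi$ and $E$ are all at most $C\gamma$. By (B.2) and (B.6), the padding block and the blocks $j<j^*$ contribute at most $C\gamma^2$ to $G$. The remaining blocks contribute at most $E^2+CN\sigma^2$. Lemma 2 completes the proof. ∎

### B.3 The local functions

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. If $N\ge11\lambda/\tau$, put $\chi_s:=\chi(4^sG/N)$. Otherwise put $\chi_s:=1$. Note that $\lambda/\tau=10^4n/\lambda$. Define

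$$F_i:=G+\sum_s\big(\chi_s\,\pi_iP_{s,t(i)}+(1-\chi_s)P_s\big).\tag{B.8}$$

Then $\frac1m\sum_iF_i=F$.

**Lemma 4.** *Along unit-speed lines, $-Cn/\lambda\le F_i''\le C\lambda$. Moreover, $F_i\ge-Cn/\lambda$, and $F_i\ge0$ if $N\ge11\lambda/\tau$.*

*Proof.* Let $w_s$ be the norm of the part of the unit direction that lies in blocks $(s-1)N,\dots,sN$. Then $\sum_sw_s^2\le2$. By (B.1) and $\lambda\le100\sqrt n$,

$$\|(u^{s,0})'\|^2+\|(u^{s,0})''\|+\frac1n\sum_{t=1}^n\|(u^{s,t})'\|^2\le C4^sw_s^2,\qquad\|(u^{s,t})'\|^2\le C4^sw_s^2\frac n{\lambda^2}.$$

Also $(u^{s,t})''=(u^{s,0})''$. Using (B.4) and $\tau n/\lambda^2\le1$, we obtain

$$-C\frac n\lambda w_s^2\le P_{s,t}''\le C\lambda w_s^2,\qquad|P_s''|\le C\lambda w_s^2,$$

$$|P_{s,t}'|\le C2^{-s}\sqrt n,\qquad|P_{s,t}|\le2\cdot4^{-s}\lambda/\tau .$$

Together with $|G''|\le C$ and $\lambda\le10^4n/\lambda$, these estimates bound every term of $F_i''$ in which $\chi_s$ is not differentiated.

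The other terms occur only when $N\ge11\lambda/\tau$, and only for the at most one $s$ with $1<4^sG/N<2$. Since $G$ is nonnegative with bounded Hessian, $|G'|\le C\sqrt G$. Hence $|\chi_s'|\le C2^s/\sqrt N$ and $|\chi_s''|\le C4^s/N$. In absolute value, these terms total at most

$$C\big(\sqrt{n/N}+n/(\lambda N)\big)\le C\lambda.$$

This proves the curvature bounds.

Finally, $|F_i-F|\le(6\lambda/\tau)\sum_s4^{-s}\chi_s\le2\lambda/\tau$. If $N\ge11\lambda/\tau$, only stages with $4^{-s}<G/N$ contribute to the sum. In that case $|F_i-F|\le8\lambda G/(\tau N)\le\frac34G\le F$. ∎

We now describe what a worker can see. A *state* is a pair $(j,\mathcal K)$ with $j\le(S-1)N$, $\mathcal K\subset\{1,\dots,n\}$ and $|\mathcal K|\le n/2$. Its *visible* coordinates are the $x_{l,t}$ with $l<j$, or with $l=j$ and $t\in\mathcal K$. The other block coordinates are *hidden*. Let $\Omega(j,\mathcal K)$ be the open set on which every hidden coordinate has absolute value below $\xi:=2^{-S}/(10\sqrt n)$.

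**Lemma 5 (Hiding).** *On $\Omega(j,\mathcal K)$ we have $F\ge24N4^{-S}$. If $t(i)\in\mathcal K$, then $F_i$ agrees on this set with an everywhere differentiable function of $\|x\|^2$ and the visible coordinates.*

*Proof.* Every block $l\ge j$ has at least $n/2$ hidden coordinates, so $\rho_l^2\ge0.81/2>(3/5)^2$. For these blocks, $\phi_l=0$ and $V(y_l)-\frac12\|y_l\|^2$ is constant. Hence $G-\frac12\|x\|^2$ and all the vectors $\Theta^s$ depend only on the blocks before $j$.

For $l>j$ we have $\Theta_l=0$. The entry indexed by $l$ is therefore negative in every vector $u^{s,t}$ that contains it, including $t=0$, and it does not affect $R$.

Let $s<S$ be the stage of $j$. Applying (B.2) to stage $s+1$ gives $G\ge32N4^{-s-1}$. This proves the bound on $F$ and shows that $\chi_s=1$.

Now consider (B.8). The stages after $s$ contribute zero. The stages before $s$ depend only on $G$ and the blocks before $j$. Stage $s$ contributes $\pi_iP_{s,t(i)}$, which depends only on those blocks and on $x_{j,t(i)}$. The resulting formula is defined and differentiable everywhere. ∎

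### B.4 Proof of Proposition 1

**Localization.** The functions $F_i-\frac12\|x\|^2$ and their gradients are bounded independently of the dimension. For a radius $\Lambda$, put $\psi(x):=1-\chi(\|x\|/\Lambda)$ and

$$\widetilde F_i:=\psi F_i+(1-\psi)\tfrac12\|x\|^2,\qquad\widetilde F:=\frac1m\sum_i\widetilde F_i.$$

The lower bounds on values in Lemma 4 pass to $\widetilde F_i$. As $\Lambda\to\infty$, we have $\widetilde F_i''=\psi F_i''+(1-\psi)+o(1)$ uniformly. We can therefore fix $\Lambda$, independently of the dimension, so that:

- the curvature bounds of Lemma 4 hold for $\widetilde F_i$;
- $\min\widetilde F=0$;
- $24N\le\widetilde F\le\|x\|^2\le4\|\nabla\widetilde F\|^2$ whenever $\|x\|\ge\Lambda$.

Since $n/\lambda\le\nu\lambda$, there is then an absolute constant $C_1$ with

$$-C_1\nu\lambda\le\widetilde F_i''\le C_1\lambda,\qquad\widetilde F\le C_1N\|\nabla\widetilde F\|^2,\qquad\widetilde F(0)\le C_1N.$$

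**Scaling.** Choose $N:=\lfloor\kappa/(2C_1^2\lambda)\rfloor$, which is at least $1$ when $C_0$ is large. For an orthogonal matrix $U$, define

$$f_i(X):=\frac{\Delta}{C_1N}\,\widetilde F_i\Big(\sqrt{\tfrac{LN}{\lambda\Delta}}\;U^\top X\Big).$$

This is a $(\kappa,\Delta)$-instance. Since $\lambda N\asymp\kappa$, Lemma 4 gives both claims about $\Delta_f^*$ when $C_0$ is large. Below we measure points in the rescaled units. It remains to find $U$ such that $\widetilde F(U^\top\widehat x)\ge24N4^{-S}$ with probability at least $1/2$.

**Counting deliveries.** Start from $(j,\mathcal K)=(1,\emptyset)$. After each round, add to $\mathcal K$ the types of the workers whose messages were delivered. If then $|\mathcal K|\ge\lfloor n/2\rfloor$, pass to $(j+1,\emptyset)$.

Let $Z$ be the total number of deliveries, so that $\mathbb EZ=Km/(1+\omega)$. The index $j$ advances at most $\min\{K,3Z/n\}$ times. For large $C_0$, the bound on $K$ implies that

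$$K<(S-1)N\qquad\text{or}\qquad3\,\mathbb EZ/n\le(S-1)N/4.$$

By Markov's inequality, $j\le(S-1)N$ holds throughout with probability at least $3/4$. Fix the seed, and fix delivery coins for which this holds.

**Random rotation.** Draw $U$ from the Haar measure. In each round, assign the current state $(j,\mathcal K)$ to the server and the state $(j,\mathcal K\cup\{t(i)\})$ to worker $i$. The latter is a state because $|\mathcal K|<\lfloor n/2\rfloor$.

Consider an *ideal run* in which each oracle answer is computed with $F_i$ replaced by the formula of Lemma 5 for that worker's state. Such an answer depends only on the query and the visible columns of $U$. The visible sets only grow. By induction, everything a party knows in the ideal run is a function of the columns visible in its own state.

Given those columns, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-nNS$. Let $X$ be a query or the output, with $\|X\|\le2\Lambda$. By Chebyshev's inequality, a given hidden coordinate of $U^\top X$ has absolute value at least $\xi$ with probability at most

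$$\frac{4\Lambda^2}{\xi^2(d-nNS)}.$$

There are at most $(mQK+1)nNS$ such events. For large $d$, none of them occurs with probability at least $3/4$.

On this event, Lemma 5 shows that the true and ideal answers agree at every query of norm at most $2\Lambda$. They agree at all other queries because $\psi$ vanishes there. So the true run equals the ideal run.

The output either has norm at least $\Lambda$, or it is mapped by $U^\top$ to a point of $\Omega(j,\mathcal K)$ at which $\widetilde F=F$. In both cases $\widetilde F(U^\top\widehat x)\ge24N4^{-S}$. The overall probability is at least $9/16$. Averaging over $U$ gives a fixed matrix with the required property. ∎

### B.5 Proof of Proposition 2

Let

$$F_i(x):=\frac12\|x\|^2+\frac{\pi_i\kappa}8\Big(x_{t(i)}-\frac{4\sqrt n}\kappa\Big)^2.$$

These functions are nonnegative, convex and $\kappa$-smooth, and their average $F$ is $1$-strongly convex. Since $\|\nabla F(0)\|=1$, we have $F(0)-F^*\le\frac12$. The gap (1.2) is at most $F(0)=2n/\kappa$. The minimizer has its first $n$ coordinates in $[\frac1{2\sqrt n},\frac1{\sqrt n}]$, and its other coordinates are zero.

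Rotate by a Haar matrix $U$. Given the seed and the coins, the output depends only on the columns of the types that were delivered. Since $\mathbb EZ\le n/8$, at least $n/2$ types are never delivered with probability at least $3/4$.

If the output has norm at least $2$, its gap is at least $\frac12$. Otherwise, Chebyshev's inequality as above shows that for large $d$, with probability at least $3/4$, all its undelivered coordinates are below $\frac1{4\sqrt n}$. Its gap is then at least $\frac12\cdot\frac n2\cdot\frac1{16n}=\frac1{64}$.

Fix $U$ by averaging. Multiply the values by $2\Delta$, and rescale $x$ so that the strong convexity constant is $L/\kappa$. ∎

## C Missing Proofs for the Lower Bounds

### C.1 Choosing the number of types

**Lemma 6.** *There is an absolute constant $c_2\in(0,1)$ with the following property. Let $H\ge\kappa\ge(100C_0)^2$, $\Delta>0$ and $K\le c_2\Phi(\kappa,H)$. For every $K$-round method there is a $(\kappa,\Delta)$-instance with $\Delta_f^*\le(H/\kappa-1)\Delta$ on which $f(\widehat x)-f^*\ge c_2\Delta$ with probability at least $1/2$.*

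*Proof.* If $\Phi(\kappa,H)\le2\kappa$, apply Proposition 1 with $n=S=2$. That instance has $\Delta_f^*=0$.

Otherwise $\Phi\le2(\Phi-\kappa)$. Take $n:=\max\{2,\lfloor M/(2C_0)\rfloor\}$. Then

$$n\asymp M,\qquad n\le\min\{m,\ H/(2C_0)\},\qquad n/\lambda\asymp\min\{M,\sqrt{\nu M}\}.$$

Suppose $\kappa\ge C_0\lambda$. Then $\Phi\le C\omega\kappa n/(m\lambda)$, and we apply Proposition 1 with $S=2$. If $H\le2\kappa$, then $n\le\kappa/C_0$ and $\Delta_f^*=0$. If $H>2\kappa$, then $\Delta_f^*\le H\Delta/(2\kappa)\le(H/\kappa-1)\Delta$.

Suppose instead that $\kappa<C_0\lambda\le100C_0\sqrt n$. Then $n\ge\kappa$, so $H>2\kappa$, and $\Phi\le C\omega n/m$. Proposition 2 applies, and again $\Delta_f^*\le H\Delta/(2\kappa)$. ∎

### C.2 Lower bounds in Theorems 1 and 2

For Theorem 1, apply Lemma 6 with $\Delta=\Delta_0$, with $\kappa=c_2T/13$, and with $c_2H/13$ in place of $H$. The instance has $\Delta_f^*\le\Delta_*$. With probability at least $1/2$, the PL condition gives

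$$\|\nabla f(\widehat x)\|^2\ge2Lc_2\Delta_0/\kappa>25\epsilon^2.$$

The claim follows because $\Phi(cT,cH)\ge c^2\Phi(T,H)$ for $c\le1$.

For Theorem 2, first apply Lemma 6 with $\Delta=5\epsilon/c_2\le\Delta_0$ and with $\kappa(1+\Delta_*/\Delta)\asymp H$ in place of $H$. This gives $K^*\ge c\,\Phi(\kappa,H)$.

Next, run the proof of Lemma 6 with $H=\kappa$ and $\Delta=\Delta_0$. Only Proposition 1 is used in this case, and always with $n\le\kappa/C_0$. We may therefore replace $S=2$ by

$$S=\Big\lfloor\log_4\frac{\Delta_0}{5C_0\epsilon}\Big\rfloor\ge2.$$

The instance has $\Delta_f^*=0$. After at most $cS\,\Phi(\kappa,\kappa)$ rounds, its gap is at least $5\epsilon$ with probability at least $1/2$. The larger of the two lower bounds is at least $c\Psi$. ∎

### C.3 Proof of Corollary 4

For the upper bounds, replace $\mathcal Q_b(v)$ by the vector that equals $v/p$ with probability $p=\min\{1,b/m\}$ and $0$ otherwise. The conclusion of Lemma 1 still holds. A message needs to be computed only when it is kept, so an iteration costs at most $2\min\{b,m\}$ evaluations in expectation. The initialization costs at most $9M$. Theorem 3 and the restarts of Section A.3 give both upper bounds.

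For the lower bounds, stop the method at four times its expected budget. This changes its output with probability at most $1/4$. Treat each evaluation of $f_i$ as a round in which only worker $i$ queries and its message is delivered. Then $Z=K$, which is the value of $\mathbb EZ$ in Appendix B when $\omega=m-1$.

The visible set is now chosen adaptively. However, in the ideal run, the event that it equals a given set depends only on the columns in that set. The hidden columns are therefore still conditionally uniform, and the proofs of Propositions 1 and 2 apply.

Section C.2 then gives an error of at least $5\epsilon$ with probability at least $1/4$ for the original method. Finally, when $\omega=m-1$ we have $\Phi(T,H)\asymp M+T\min\{M,\sqrt{\nu M}\}$. ∎
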